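\documentclass[12pt]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Do}{\Delta^{\circ}}
\newcommand{\Dir}{\operatorname{Dir}}
\newcommand{\ord}{\operatorname{ord}}

\title{When Approximately Bayesian Transformers Are Exactly Bayesian:\\
Rigidity of the Bayes Joint Law and the Priors That Admit It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transformer's update kernel is known to equal the posterior if it reproduces
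the joint law of parameter and data exactly. We obtain the same conclusion from
an asymptotic hypothesis, and we determine the priors for which it can hold.
The setting is conditionally i.i.d.\ tokens from a finite vocabulary, read by an
unmasked softmax transformer without positional encodings. For each architecture
built from standard smooth components there is an exponent $r_0$, independent of
the weights and the prior, with the following property. If the error in the
joint law is $o(N^{-r_0})$ along some sequence of context lengths
$N\to\infty$, even only on polynomial test functions, then the update is the
exact posterior on every input of every length. We then prove that a transformer
of any depth can be exact only if the Bayes predictive rule is a rational
function of the token counts. Among priors with a density, the attainable ones
are precisely the Dirichlet laws multiplied by a polynomial that is positive on
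the closed simplex. One attention head followed by gated feed-forward layers
attains each of them.
\end{abstract}

\noindent\textbf{Area of research:} Bayesian Inference, Transformer Theory,
Exchangeability.

\section{Introduction}

Transformers~\cite{vaswani} trained on samples from a prior often track the
corresponding Bayesian computation closely~\cite{muller,reuter,feder}.
Yang~\cite{yang} gave a condition for exact agreement: if the update kernel
attached to a block or a stack satisfies the \emph{Bayes joint law}, it equals
the posterior almost everywhere (Theorems 3.2, 3.6 and 3.9 there). For an
arbitrary kernel, this hypothesis is equivalent to the conclusion. It can
therefore be relaxed only by using what attention computes. The same paper asks
whether concrete weights can satisfy the hypothesis, and which priors are
conjugate to a transformer.

We relax the hypothesis and answer both questions for conditionally i.i.d.\
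tokens from a finite vocabulary. The update is computed by a softmax transformer
that, like the posterior, ignores the order of the tokens. Depth, width and
weights are arbitrary. There are three contributions.

First, the joint law need not be assumed at any context length. For smooth
standard components, it is enough that its error on polynomial test functions
decays faster than one fixed power of the length, along a subsequence
(Theorem~\ref{thm:main}). The power depends only on the architecture.

Second, we characterize the priors for which exactness is possible. They are
those whose predictive rule is rational, with no pole on the compactified space
of counts (Theorems~\ref{thm:rational} and~\ref{thm:equivalence}). If the prior
has a density, this means that the density is
\[
\varphi(\theta)\prod_x\theta_x^{\alpha_x-1},
\qquad \alpha_x>0,\quad
\varphi\text{ a polynomial positive on the closed simplex}
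\]
(Theorem~\ref{thm:dirichlet}). This part also covers ReLU networks and routed
mixtures of experts.

Third, we give weights that compute each of these posteriors at all lengths with
one attention head (Theorem~\ref{thm:weights}). Further attention layers add no
attainable prior.

The central result is a dichotomy. A smooth transformer in this class is either
exactly Bayesian on all inputs, or a fixed polynomial test detects its error at
an integer power-law rate at all large lengths.

Section~2 sets up the model and the networks. Section~3 contains the theorems and
their proofs. Section~4 records the limits of the results, and Section~5 compares
them with earlier work.

\section{Mathematical Framework}

\subsection{Priors and Predictive Rules}

The vocabulary is $\{1,\dots,k\}$ with $k\ge2$, and $\N=\{0,1,\dots\}$. We write
$e_x$ for the unit vectors, $z_+=\sum_xz_x$, $\theta^z=\prod_x\theta_x^{z_x}$, and
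$(a)_j=a(a+1)\cdots(a+j-1)$. Let $\Delta\subset\R^k$ be the probability simplex,
$\Do$ its relative interior, and $O=[0,\infty)^k$.

A \emph{prior} is a Borel probability measure $\pi$ on $\Do$, and $S$ denotes its
support in $\Delta$. We draw $\theta\sim\pi$ and then tokens $X_1,X_2,\dots$
independently from $\theta$. The first $N$ tokens have count vector $n_N\in\N^k$
and frequency vector $y_N=n_N/N$. Put
\[
h(z)=\int\theta^z\,\pi(d\theta),\qquad m_x(z)=\frac{h(z+e_x)}{h(z)} .
\]
The posterior given counts $n$ is $\pi(d\theta\mid n)=\theta^n\pi(d\theta)/h(n)$.
Its mean $m(n)$ is the \emph{predictive rule}. The function $h$ is continuous and
positive on $O$. Where all $\operatorname{Re}z_x>0$, it is holomorphic and
$|h|\le1$. On $O$,
\begin{equation}\label{eq:cocycle}
\sum_xm_x(z)=1,\qquad
m_x(z)\,m_{x'}(z+e_x)=m_{x'}(z)\,m_x(z+e_{x'}).
\end{equation}

\subsection{Compactified Counts}

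Let $\Sigma=\{(q,t)\in[0,\infty)^{k+1}:q_++t=1\}$, and embed $O$ in $\Sigma$ by
\[
[z]=\frac{(z,1)}{z_++1}.
\]
Long contexts approach the \emph{face at infinity} $\Delta\times\{0\}$. Near that
face we also use the coordinates $(y,\tau)=(q,t)/(1-t)$, in which $[n_N]$ is
$(y_N,1/N)$. A function is \emph{analytic on $\Sigma$} if it is real analytic on
a neighbourhood of $\Sigma$ in its affine hull.

\begin{definition}[Regular Function]
A function $f:\N^k\to\R$ is \emph{regular} if $f(n)=a([n])/b([n])$, where $a,b$
are analytic on $\Sigma$ and $\inf_nb([n])>0$.
\end{definition}

By continuity, $b>0$ on the face at infinity. So $a/b$ is an analytic function
$\tilde f(y,\tau)$ near that face. Regular functions form a ring. The ring is
closed under $n\mapsto n+e_x$, because this shift acts on $\Sigma$ by the
analytic map $(q,t)\mapsto(q+te_x,t)/(1+t)$.

\begin{definition}[Rational Prior]
A prior is \emph{rational} if $m_x(z)=P_x(z,1)/Q(z,1)$ on $O$, where
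$P_1,\dots,P_k,Q$ are real homogeneous polynomials of one degree and $Q>0$ on
$\Sigma$.
\end{definition}

\subsection{Transformers and Readouts}

Call a map on $\R^d$ \emph{piecewise analytic} if there is a finite list of real
analytic maps on $\R^d$, its branches, such that at each point it agrees with one
of them. Networks using GELU, SiLU, gating, and layer or RMS normalization with a
positive stabilizer are analytic. ReLU networks and routed mixtures of such
networks are piecewise analytic.

\begin{definition}[Transformer]\label{def:transformer}
The input is a string of tokens together with a fixed nonempty finite set of
register tokens. Each token starts from an embedding that depends only on its
type. Finitely many layers follow. Each is either token-wise,
$s_i\leftarrow\Phi(s_i)$, or an attention layer
\[
s_i\leftarrow s_i+\sum_{\mathrm{heads}}
\frac{\sum_j e^{\langle\mathsf Q(s_i),\mathsf K(s_j)\rangle}\,\mathsf V(s_j)}
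     {\sum_j e^{\langle\mathsf Q(s_i),\mathsf K(s_j)\rangle}},
\]
where $j$ ranges over all tokens. The final state $s(n)$ of the first register
depends only on the counts $n$. A \emph{readout} assigns to each such state $s$ a
probability measure $R(s,\cdot)$ on $\Do$, with moments of the form
\begin{equation}\label{eq:readout}
\int\theta^vR(s,d\theta)=\frac{a_v(s)}{b_v(s)},\qquad
\inf_nb_v(s(n))>0\qquad(v\in\N^k).
\end{equation}
The transformer is \emph{analytic}, or \emph{piecewise analytic}, if all the maps
$\Phi,\mathsf Q,\mathsf K,\mathsf V,a_v,b_v$ are. Its \emph{update kernel}, the
moments of that kernel, and its \emph{prediction} are
\[
u(n,\cdot)=R(s(n),\cdot),\qquad U_v(n)=\int\theta^vu(n,d\theta),\qquad
F_x=U_{e_x}.
\]
\end{definition}

Two readouts will be used. The \emph{ratio readout} returns the point mass at
$s/s_+$. It models next-token prediction, and after a coordinatewise exponential
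it is the softmax head. The \emph{Dirichlet-mixture readout} reads the state as a
finite list $(\omega_j,\eta_j,\sigma_j)$, with $\omega_j\ge0$,
$\eta_j\in(0,\infty)^k$ and $\sigma_j>0$. It returns
$\sum_j(\omega_j/\omega_+)\Dir(\eta_j/\sigma_j)$, whose moments are
\[
\sum_j\frac{\omega_j}{\omega_+}\,
\frac{\prod_x\prod_{0\le i<v_x}(\eta_{j,x}+i\sigma_j)}
     {\prod_{0\le i<v_+}(\eta_{j,+}+i\sigma_j)} .
\]
Both satisfy~\eqref{eq:readout} with polynomial $a_v,b_v$, provided the sums
$s_+$, or $\omega_+$ and $\eta_{j,+}$, stay bounded away from zero.

\begin{definition}[Standard Architecture]\label{def:standard}
A \emph{standard architecture} is a fixed vocabulary and a fixed network layout
with weights $W\in\R^p$, which include the embeddings. The maps
$\Phi,\mathsf Q,\mathsf K,\mathsf V$ are built from states, weights and constants
using sums, products, $\exp$ and $\operatorname{erf}$, together with $1/f$,
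$f^{-1/2}$ and $\log f$ for everywhere positive expressions $f$. The readout is
fixed and has polynomial $a_v,b_v$. A transformer with this architecture is given
by any $W$ for which the readout is defined and~\eqref{eq:readout} holds.
\end{definition}

This covers tanh, sigmoid, softplus, SiLU, GELU, their gated forms, and both
normalizations above.

\subsection{Bayes Joint Semantics to Finite Order}

Compare the true law of $(X_1,\dots,X_N,\theta)$ with the law obtained by
redrawing $\theta$ from $u(n_N,\cdot)$. Let $\varepsilon_N$ be the total variation
distance between them. The Bayes joint law of~\cite{yang} at length $N$ says that
$\varepsilon_N=0$. On the test function $\theta^vy_N^w$, the two laws differ by
\[
D_N(v,w)=\E\big[(\theta^v-U_v(n_N))\,y_N^w\big],
\qquad |D_N(v,w)|\le\varepsilon_N .
\]

\begin{definition}[Joint Law to Order $r$]
For $r\in\N$, a transformer satisfies the \emph{joint law to order $r$} for $\pi$
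if
\begin{equation}\label{eq:order}
\liminf_{N\to\infty}N^r|D_N(v,w)|=0\qquad\text{for all }v,w\in\N^k .
\end{equation}
\end{definition}

No uniformity in $v,w$ is required, and the subsequence may depend on the test
function. The condition follows from $\liminf_NN^r\varepsilon_N=0$.

\section{Core Theorems}

\subsection{Multilayer Level: Attention Is Analytic at Infinity}

\begin{lemma}[Analytic States]\label{lem:states}
For an analytic transformer, $s(n)$ is the value at $[n]$ of a map analytic on
$\Sigma$, and every $U_v$ is regular. For a piecewise analytic transformer, there
are $c>0$ and finitely many pairs $a^j:\Sigma\to\R^k$, $b^j:\Sigma\to\R$ of
analytic maps such that each $n$ has an index $j=j(n)$ with
\begin{equation}\label{eq:branches}
F(n)=a^j([n])/b^j([n]),\qquad b^j([n])\ge c .
\end{equation}
\end{lemma}

\begin{proof}
Keep one state $s_\iota$ for each token type $\iota$, including types absent from
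the string. Put $\nu_\iota=q_\iota$ for vocabulary types and $\nu_\iota=t$ for
registers. At $(q,t)=[n]$, a head returns to type $\iota$ the vector
\[
\frac{\sum_{\iota'}\nu_{\iota'}
 e^{\langle\mathsf Q(s_\iota),\mathsf K(s_{\iota'})\rangle}\mathsf V(s_{\iota'})}
{\sum_{\iota'}\nu_{\iota'}
 e^{\langle\mathsf Q(s_\iota),\mathsf K(s_{\iota'})\rangle}} .
\]
The denominator is positive on all of $\Sigma$. Induction on the layers and
\eqref{eq:readout} give the first claim.

The number of map evaluations in this computation does not depend on $n$. In the
piecewise case, choose a branch for each evaluation in all possible ways. Apply
the same induction to each choice, and put the coordinates of $F$ over the
denominator $\prod_xb_{e_x}$.
\end{proof}

\subsection{Kernel Level: Long Contexts Identify the Prior}

\begin{lemma}[Expansion and Transfer]\label{lem:transfer}
Fix an analytic transformer and $v\in\N^k$. For each $\psi(y,\tau)$ smooth near
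the face at infinity, there is an asymptotic expansion
\begin{equation}\label{eq:expansion}
\E\big[(\theta^v-U_v(n_N))\,\psi(y_N,1/N)\big]\sim\sum_{j\ge0}c_j(\psi)N^{-j}.
\end{equation}
If $\liminf_NN^r|D_N(v,w)|=0$ for every $w$, then the left side is $o(N^{-r})$
for every such $\psi$.
\end{lemma}

\begin{proof}
Given $\theta$, the central moment $\E_\theta(y_N-\theta)^\beta$ is a polynomial
in $\theta$ and $1/N$ divisible by $N^{-\lceil\beta_+/2\rceil}$. Indeed, when the
product of centred sums is expanded, a term has zero mean unless each observation
in it occurs at least twice.

Taylor expand $(\theta^v-\tilde U_v(y,\tau))\psi(y,\tau)$ about
$(y,\tau)=(\theta,0)$ through degree $2r+1$. The remainder has expectation
$O(N^{-r-1})$, uniformly in $\theta$. As $r$ is arbitrary, this
proves~\eqref{eq:expansion}. It also shows that $c_j(\psi)$ is linear in $\psi$,
and is bounded by a constant times the supremum on the face of the derivatives of
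$\psi$ of order at most $2j$.

Under the hypothesis, $c_0,\dots,c_r$ vanish at each $y^w$, and hence at each
$y^w\tau^i$. Polynomials approximate $\psi$ and its derivatives through order
$2r$ uniformly on the face. So $c_0(\psi)=\dots=c_r(\psi)=0$.
\end{proof}

\begin{lemma}[Analytic Functions Are Visible]\label{lem:visible}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $g\not\equiv0$ be analytic on $\Sigma$. Every point $(\theta,0)$ of the
face is a limit of points $[n]$ with $\min_xn_x\to\infty$ and $g([n])\ne0$.
\item Let $f$ be regular. Suppose that, for $\theta$ in a set of positive
$\pi$-measure, some derivative of $\tilde f$ of order at most $d$ is nonzero at
$(\theta,0)$. Then $\liminf_NN^{2d}\,\E f(n_N)^2>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Near the face, $g=\tau^i(g_0(y)+O(\tau))$ with $g_0\not\equiv0$ analytic on
$\Delta$. Choose a rational $y\in\Do$ close to $\theta$ with $g_0(y)\ne0$, and let
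$n$ be a large lattice multiple of $y$.

(b) Fix such a $\theta$, and let $\mathcal V=\{\xi\in\R^k:\xi_+=0\}$. Give the
coordinates of $y-\theta\in\mathcal V$ weight one and $\tau$ weight two. Let
$e\le2d$ be the least weight of a monomial in the Taylor series of $\tilde f$ at
$(\theta,0)$. Locally uniformly in $\xi\in\mathcal V$,
\[
\tilde f(\theta+\delta\xi,\delta^2)=\delta^e\,\Pi(\xi)+O(\delta^{e+1}).
\]
The polynomial $\Pi$ is nonzero, because distinct monomials of weight $e$ have
distinct $\xi$-parts. Given $\theta\in\Do$, the vector $\sqrt N(y_N-\theta)$
converges in law to a nondegenerate Gaussian $\xi$ on $\mathcal V$. Thus
$N^{e/2}f(n_N)$ converges in law to $\Pi(\xi)$, and
$\liminf_NN^{2d}\E_\theta f(n_N)^2\ge\E\,\Pi(\xi)^2>0$. Integrate over $\theta$
and apply Fatou's lemma.
\end{proof}

\begin{lemma}[Limit Retraction]\label{lem:retraction}
Suppose the predictive rule $m$ of a prior is regular, and put
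$\rho(y)=\tilde m(y,0)$. Then $\rho$ maps $\Do$ onto $M=S\cap\Do$ and fixes $M$
pointwise. The set $M$ is a connected smooth submanifold of $\Do$, with tangent
space at $\theta$ equal to the image of $D\rho(\theta)$.
\end{lemma}

\begin{proof}
Take $y\in\Do$ and lattice points $n$ with $n_+\to\infty$ and $n/n_+\to y$. The
functions $\theta^{n/n_+}$ converge to $\theta^y$ uniformly on $\Delta$. The
posteriors therefore concentrate on the maximizers of $\theta^y$ over $S$. These
form a compact subset of $M$, since the maximum is positive.

The posterior mean tends to $\rho(y)$. The posterior variance of $\theta_x$ is
$m_x(n)(m_x(n+e_x)-m_x(n))$, which tends to zero. Hence $\rho(y)$ is a maximizer.
If $y\in M$, Gibbs' inequality shows that $y$ is the only maximizer.

The image of a smooth retraction of a connected open subset of Euclidean space is
a connected smooth submanifold~\cite[3.1.20]{federer}. The tangent space is as
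stated because $\rho$ maps into $M$ and is the identity there.
\end{proof}

\begin{proposition}[First-Order Identification]\label{prop:identify}
Let $F$ be regular and be the predictive rule of a prior $\pi'$. Suppose that a
prior $\pi$ satisfies
\begin{equation}\label{eq:firstorder}
\E_\pi\big[(F(n_N)-\theta)\,\psi(y_N)\big]=o(1/N)
\end{equation}
for every smooth $\psi$ on $\Delta$. Then $\pi=\pi'$.
\end{proposition}

\begin{proof}
Write $\tilde F(y,\tau)=\rho(y)+\tau g(y)+O(\tau^2)$, and let $M$ be the manifold
given by Lemma~\ref{lem:retraction} for $\pi'$. The constant term
of~\eqref{eq:firstorder} gives $\rho(\theta)=\theta$ for $\pi$-almost every
$\theta$. So $\pi$ is carried by $M$.

Extend functions off the hyperplane of $\Delta$ by making them constant along
$(1,\dots,1)$. Put $J=D\rho$ and
$C=\operatorname{diag}(\theta)-\theta\theta^{\top}$. The coefficient of $1/N$
in~\eqref{eq:firstorder} gives
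\[
\int\big(JC\nabla\psi+\beta\psi\big)\,d\pi=0,\qquad
\beta=g+\tfrac12\sum_{i,j}C_{ij}\,\partial_i\partial_j\rho .
\]
The same identity holds for $\pi'$, for which the left side
of~\eqref{eq:firstorder} is zero.

Given $\phi\in C_c^\infty(M)$, take $\psi=\chi\cdot(\phi\circ\rho)$, where
$\chi\in C_c^\infty(\Do)$ equals one near the support of $\phi$. Both priors then
satisfy
\begin{equation}\label{eq:stein}
\int_M(Z_x\phi+\beta_x\phi)\,d\pi=0,\qquad Z_x=JCJ^{\top}e_x ,
\end{equation}
where $Z_x$ acts as a vector field. The matrix $C$ is positive semidefinite with
range $\mathcal V$. Hence the $Z_x$ span $J\mathcal V$, the tangent space of $M$.

If $M$ is a point, we are done. Otherwise, in a small coordinate ball write
$\partial_i=\sum_x\lambda_{ix}Z_x$ with smooth coefficients.
Apply~\eqref{eq:stein} to $\lambda_{ix}\phi$ and sum over $x$. Both priors solve,
as distributions, one system $\partial_i\pi=\gamma_i\pi$ with smooth $\gamma_i$.
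A solution in $H^s_{\mathrm{loc}}$ lies in $H^{s+1}_{\mathrm{loc}}$, so both have
smooth densities. Along any path, these densities solve the same scalar linear
ordinary differential equation. As $M$ is connected, they vanish nowhere and have
constant ratio. Both have total mass one, so they are equal.
\end{proof}

\subsection{Semantic Level: An Asymptotic Joint Law Forces the Posterior}

\begin{theorem}[Rigidity of the Bayes Joint Law]\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If an analytic transformer satisfies the joint law to every order for a
prior $\pi$, then
\begin{equation}\label{eq:exact}
u(n,\cdot)=\pi(\cdot\mid n)\qquad\text{for every }n\in\N^k .
\end{equation}
\item Each standard architecture has an integer $r_0$ such that, for all weights
and all priors, the joint law to order $r_0$ implies~\eqref{eq:exact}.
\end{enumerate}
\end{theorem}

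\begin{proof}
The failure of a one-step Bayes update is measured by the regular functions
\[
G_{v,x}(n)=F_x(n)\,U_v(n+e_x)-U_{v+e_x}(n).
\]

\emph{Step 1: these functions are small in mean square.} Assume the joint law to
order $r$, and write $\approx$ for equality up to $o(N^{-r})$. Abbreviate
$n=n_N$, $n'=n_{N+1}$ and $y'=y_{N+1}$. For bounded $g$, conditional independence
and exchangeability give
\begin{equation}\label{eq:sizebias}
\E[\theta_x\,g(\theta,n+e_x)]=\E[\mathbf 1\{X_{N+1}=x\}\,g(\theta,n')]
=\E[y'_x\,g(\theta,n')].
\end{equation}
Let $f$ be regular. Interpret $y'_xf(n'-e_x)$ as zero when $n'_x=0$. For large
$N$, it is the value at $(y',1/(N+1))$ of
\[
y_x\,\tilde f\Big(\frac{y-\tau e_x}{1-\tau},\frac{\tau}{1-\tau}\Big),
\]
which is smooth near the face. Using Lemma~\ref{lem:transfer}
and~\eqref{eq:sizebias} alternately, we obtain
\begin{align}
\E[F_x(n)U_v(n+e_x)f(n)]
&\approx\E[\theta_xU_v(n+e_x)f(n)]
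 =\E[U_v(n')\,y'_xf(n'-e_x)]\notag\\
&\approx\E[\theta^v\,y'_xf(n'-e_x)]
 =\E[\theta^{v+e_x}f(n)].\label{eq:chain}
\end{align}
By Lemma~\ref{lem:transfer} again, the last expression is
$\approx\E[U_{v+e_x}(n)f(n)]$. Taking $f=G_{v,x}$ yields
\begin{equation}\label{eq:small}
\E\,G_{v,x}(n_N)^2=o(N^{-r}).
\end{equation}

\emph{Step 2: they vanish in case (i).} Put $G_{v,x}$ over the product of the
three readout denominators that occur in it. Call the numerator $g_{v,x}$. It is
analytic on $\Sigma$, and on the face it vanishes to the same order as
$\tilde G_{v,x}$.

Suppose $g_{v,x}\not\equiv0$. Its order of vanishing is then finite at every
$(\theta,0)$. For some $d$, that order is at most $d$ on a set of positive
$\pi$-measure. Lemma~\ref{lem:visible}(b) contradicts~\eqref{eq:small} with
$r=2d$.

\emph{Step 3: they vanish in case (ii).} We bound $d$ in terms of the
architecture. Consider finitely generated real algebras of functions on
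$\R^p\times\Sigma$ that are closed under differentiation along $\Sigma$. The
polynomials form one. If $f$ lies in such an algebra, we get another by adjoining
$e^f$, or the pair $\operatorname{erf}f$ and $e^{-f^2}$. If $f>0$, we may also
adjoin $1/f$, or $f^{-1/2}$, or the pair $\log f$ and $1/f$.

By the proof of Lemma~\ref{lem:states}, finitely many such extensions produce an
algebra $\mathcal B$ that contains the coordinates of $s(n)$ and of all the
$s(n+e_x)$, as functions of $(W,[n])$. Since the $a_v,b_v$ are polynomials,
$\mathcal B$ contains every $g_{v,x}$.

Let $I\subset\mathcal B$ be the ideal generated by all the $g_{v,x}$ and all
their derivatives along $\Sigma$. By Hilbert's basis theorem, finitely many of
these generators suffice. Let $d$ bound their orders, and put $r_0=\max(1,2d)$.
This number depends only on the architecture.

Fix $W$, and suppose that some $g_{v,x}(W,\cdot)\not\equiv0$. At each point
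$(W,\theta,0)$, some element of $I$ is then nonzero. So one of the finitely many
chosen generators is nonzero there. One generator is therefore nonzero on a set
of $\theta$ of positive $\pi$-measure. For the corresponding pair $(v,x)$,
Lemma~\ref{lem:visible}(b) contradicts~\eqref{eq:small} with $r=r_0$.

\emph{Step 4: the prior is correct.} In both cases every $G_{v,x}$ is zero. The
measures $\theta_x\,u(n,d\theta)$ and $F_x(n)\,u(n+e_x,d\theta)$ have the same
moments on the compact set $\Delta$, so they coincide. Since $F_x>0$, induction
on $n_+$ shows that $u(n,\cdot)$ is the posterior for the prior
$\pi'=u(0,\cdot)$. In particular, $F$ is the predictive rule of $\pi'$.
Lemma~\ref{lem:transfer} with $r=1$ gives~\eqref{eq:firstorder}, and
Proposition~\ref{prop:identify} gives $\pi'=\pi$.
\end{proof}

\begin{corollary}[Exactness or a Power Law]\label{cor:power}
For an analytic transformer and a prior, either~\eqref{eq:exact} holds, or there
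are $v,w\in\N^k$, $r\in\N$ and $c\ne0$ with
\[
D_N(v,w)=cN^{-r}(1+o(1)).
\]
In the second case $\varepsilon_N\ge|c|N^{-r}/2$ for all large $N$. For a
standard architecture one can take $r\le r_0$.
\end{corollary}

\begin{proof}
If~\eqref{eq:exact} fails, then~\eqref{eq:order} fails at some order, and at
order $r_0$ in the standard case. The expansion~\eqref{eq:expansion} of the
offending $D_N(v,w)$ has a nonzero coefficient whose index is at most that order.
Take the first one.
\end{proof}

\subsection{Prior Level: Exactness Forces Rationality}

We now determine when the first alternative can occur. Only the prediction $F$ is
used, and piecewise analytic components are allowed. We need two classical facts.
\begin{itemize}[leftmargin=*]
\item \emph{Carlson's theorem}~\cite[\S5.8]{titchmarsh}, in the following special
case: a bounded holomorphic function on a right half-plane that vanishes at all
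large integers is zero.
\item \emph{Hurwitz's theorem}~\cite[Ch.~IX]{bochner}: a holomorphic function on
a polydisc that is rational in each variable separately is rational.
\end{itemize}

\begin{theorem}[Exact Prediction Is Rational]\label{thm:rational}
Suppose a piecewise analytic transformer satisfies $F(n)=m(n)$ whenever
$\min_xn_x$ is sufficiently large. Then $\pi$ is rational.
\end{theorem}

\begin{proof}
\emph{Step 1: one branch describes $m$ at real counts.} Take the pairs
in~\eqref{eq:branches} and discard those never used, so that no $b^j$ is
identically zero. Put
\[
\Psi(z)=\prod_j\sum_x\big(b^j([z])\,h(z+e_x)-a^j_x([z])\,h(z)\big)^2 .
\]
Let $v\in\N^k$ have positive entries. As $|\lambda|\to\infty$ in $\C$, the point
$[\lambda v]$ tends to $(v/v_+,0)$. Hence $\Psi(\lambda v)$ is bounded and
holomorphic in a right half-plane. It vanishes at large integers, so it is zero
by Carlson's theorem.

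The function $\Psi$ is real analytic on the open orthant. It thus vanishes on
every rational ray there, and so everywhere there. One of its factors is
therefore identically zero. For the corresponding pair $(a,b)$, we have
$b([z])\,m(z)=a([z])$ on $O$.

\emph{Step 2: $m$ is analytic across the face.} Call $j$ \emph{good} if
$a^jb\equiv ab^j$. Let $g$ be the product of $b$ and, for each index $j$ that is
not good, one coordinate of $a^jb-ab^j$ that is not identically zero. Given
$\theta\in\Delta$, choose $[n]\to(\theta,0)$ as in Lemma~\ref{lem:visible}(a).

Eventually $a^{j(n)}/b^{j(n)}=m=a/b$ at these points, so $j(n)$ is good. Some good
$j$ occurs infinitely often, and then $b^j(\theta,0)\ge c$. Thus $a^j/b^j$
extends $m$ holomorphically to a complex ball about $(\theta,0)$.

Two such balls that meet share a point of the face. They therefore share an open
piece of $[O]$, and the extensions agree. We obtain a holomorphic map $F^*$ on a
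convex neighbourhood $\mathcal U$ of the face in
$\{(q,t)\in\C^{k+1}:q_++t=1\}$. It satisfies $F^*([z])=m(z)$ whenever $z\in O$
and $[z]\in\mathcal U$.

\emph{Step 3: $m$ is meromorphic on $\C^k$.} The identities~\eqref{eq:cocycle}
give a recursion that runs backwards in the context length:
\begin{equation}\label{eq:backward}
m_x(z)=\Big(\sum_{x'}\frac{m_{x'}(z+e_x)}{m_x(z+e_{x'})}\Big)^{-1}.
\end{equation}
Fix a radius $\ell>0$. For $i\in\N$, let $O_i=\{z\in O:z_+\ge i\}$, and let
$\Omega_i$ be the open $\ell$-neighbourhood of $O_i$ in $\C^k$. These sets are
convex, and $\Omega_i+e_x\subset\Omega_{i+1}$. We claim that $m|_{O_i}$ has a
meromorphic extension to $\Omega_i$ that is holomorphic near $O_i$.

For large $i$, the set $[\Omega_i]$ lies within distance $O((\ell+1)/i)$ of the
face, so $F^*([z])$ is such an extension. Given an extension at level $i+1$,
insert it into the right side of~\eqref{eq:backward}. All denominators are
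positive on $O_i$, so this gives an extension at level $i$. Downward induction
proves the claim.

The set $\Omega_0$ contains the ball of radius $\ell$. The extensions for
different $\ell$ agree by the identity theorem. Hence $m$ extends meromorphically
to $\C^k$, and holomorphically near $O$.

\emph{Step 4: $m$ is rational.} The set $\mathcal U\setminus\{t=0\}$ is
connected, so $m(q/t)=F^*(q,t)$ throughout it. Let $z$ lie in a small polydisc
about $(1,\dots,1)$ on which $m$ is holomorphic. The map
$\lambda\mapsto m(z+\lambda e_x)$ is meromorphic on $\C$. It is bounded near
infinity, because $[z+\lambda e_x]\to(e_x,0)\in\mathcal U$. It is therefore
rational, and Hurwitz's theorem shows that $m$ is rational.

Write $m_x(q/t)=P_x(q,t)/Q(q,t)$ with homogeneous polynomials of one degree and
no factor common to all of them. They can be chosen real because $m$ is real on
$O$. Every irreducible factor of $Q$ fails to divide some $P_x$. So near any zero
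of $Q$, some $P_x/Q$ is unbounded. Steps 2 and 3 show that all these quotients
are holomorphic near $\Sigma$. Hence $Q$ has no zero on $\Sigma$, and we may take
$Q>0$ there.
\end{proof}

As a first consequence, Theorem~\ref{thm:main} has a counterpart for networks
that only predict the next token.

\begin{corollary}[Next-Token Rigidity]\label{cor:token}
Suppose an analytic transformer satisfies~\eqref{eq:order} for every $r$, but
only for $v\in\{e_1,\dots,e_k\}$. Then $F(n)=m(n)$ for all $n\in\N^k$. For a
standard architecture one order suffices, independent of the weights and the
prior.
\end{corollary}

\begin{proof}
With $v=e_{x'}$, the chain~\eqref{eq:chain} uses only the present hypothesis, and
its last term is symmetric in $x,x'$. Steps 1--3 of Theorem~\ref{thm:main}
therefore apply to the functions
\[
F_x(n)F_{x'}(n+e_x)-F_{x'}(n)F_x(n+e_{x'})
\]
and show that they vanish. The product of the predictions along a string is then
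independent of its order. By de Finetti's theorem, $F$ is the predictive rule of
a probability measure $\pi_0$ on $\Delta$.

All strings have positive probability, so $\pi_0(\Do)>0$. The prior
$\pi'=\pi_0(\cdot\mid\Do)$ has a predictive rule $m'$ that equals $F$ when all
counts are positive. By Theorem~\ref{thm:rational}, $m'$ is regular.
Lemma~\ref{lem:visible}(a), applied to the numerators of $F-m'$, gives $F=m'$ on
$\N^k$. Finally, $\pi'=\pi$ by Lemma~\ref{lem:transfer} and
Proposition~\ref{prop:identify}.
\end{proof}

\subsection{Conjugacy Level: The Form of a Rational Prior}

The Ore--Sato theorem describes the rational solutions of the second identity
in~\eqref{eq:cocycle}; see~\cite{abramov}. We follow its divisor argument, and
use the first identity and the positivity of $Q$ to restrict the factors. The
\emph{leading form} of a polynomial is its top homogeneous part. That of a
rational function is the quotient of the leading forms. Leading forms are
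multiplicative and invariant under translation.

\begin{proposition}[Hypergeometric Form]\label{prop:hyper}
The predictive rule of a rational prior has the form
\begin{equation}\label{eq:hyper}
m_x(z)=c_x\,\frac{p(z+e_x)}{p(z)}\,
\frac{\prod_i(A_i\cdot z+\alpha_i)_{A_{ix}}}
     {\prod_j(B_j\cdot z+\gamma_j)_{B_{jx}}},
\end{equation}
with finite products, complex constants and a complex polynomial $p$. The vectors
$A_i,B_j\in\N^k$ are primitive. Each $A_i$ has a zero entry, and no $B_j$ does.
If the leading form of an irreducible factor of $p$ has a zero on $\Delta$, that
factor is proportional to $A_i\cdot z+\mathrm{const}$ for some $A_i$ that is not
a unit vector.
\end{proposition}

\begin{proof}
The group $\Z^k$ acts by translation on irreducible algebraic hypersurfaces
$H=\{f=0\}$ of $\C^k$. If $H+w=H$, then $f(z+\lambda w)=f(z)$ for all integers
$\lambda$, and hence for all complex $\lambda$. So $\Z^k$ modulo the stabilizer
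of $H$ is free abelian of positive rank. We call this the rank of the orbit. Only
finitely many orbits meet the divisors of the $m_x$. Fix one of them.

There is an integer function $\mu$ on the orbit such that
\begin{equation}\label{eq:mu}
\mu(H+e_x)-\mu(H)=\ord_Hm_x .
\end{equation}
Indeed, fix $H_0$ in the orbit. By~\eqref{eq:cocycle}, the numbers
$\ord_{H_0+w}m_x$ are the increments of a function $\hat\mu(w)$ on $\Z^k$. If
$w'$ stabilizes $H_0$, then $\hat\mu(w+w')-\hat\mu(w)$ does not depend on $w$.
The orbit is infinite, so some translate of a fixed path from $0$ to $w'$ avoids
all components of the divisors. The difference is therefore zero, and $\hat\mu$
descends to the orbit.

Since $\sum_xm_x=1$, not all the $m_x$ vanish on $H$. Thus
\begin{equation}\label{eq:minprinciple}
\mu(H)\ge\min_x\mu(H+e_x).
\end{equation}
Call the orbit \emph{touching} if its common leading form has a zero on $\Delta$.
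As $Q(\cdot,0)>0$ on $\Delta$, no $m_x$ has a pole along a member of such an
orbit. Thus
\begin{equation}\label{eq:monotone}
\mu(H+e_x)\ge\mu(H)\quad\text{for all $x$, on a touching orbit.}
\end{equation}

\emph{Rank at least two.} Deleting finitely many edges from a Cayley graph of
$\Z^r$, $r\ge2$, leaves all but finitely many vertices in one component. After
subtracting a constant, $\mu$ therefore has finite support.

If the orbit is touching, apply~\eqref{eq:monotone} along a direction $e_x$
outside the stabilizer. This gives $\mu=0$. If it is not touching, no nonzero
$w\in\N^k$ lies in the stabilizer, since the leading form would vanish at $w$. A
path with steps $e_x$ then never repeats a vertex. By~\eqref{eq:minprinciple},
from each vertex there is such a path along which $\mu$ does not increase. Hence
$\mu\ge0$.

\emph{Rank one.} The orbit consists of hyperplanes $H_j=\{L\cdot z=c+j\}$,
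$j\in\Z$, with $L\in\Z^k$ primitive and $H_j+e_x=H_{j+L_x}$. For large $|j|$ we
have $\mu(j+L_x)=\mu(j)$ for all $x$. The entries of $L$ are coprime, so $\mu$ is
eventually constant in both directions. Put $\kappa=\mu(+\infty)-\mu(-\infty)$.
After changing the sign of $L$ if necessary, there are three cases.
\begin{itemize}[leftmargin=*]
\item $L$ has entries of both signs. The orbit is touching,
and~\eqref{eq:monotone} gives $\mu(-\infty)\le\mu\le\mu(+\infty)$ as well as the
reverse inequalities. So $\mu$ is constant.
\item $L\ge0$ has a zero entry. The orbit is touching, so
$\mu(-\infty)\le\mu\le\mu(+\infty)$. If $\kappa=0$, then $\mu$ is constant. If
$L$ is a unit vector, $\mu$ is nondecreasing, so it is a constant plus $\kappa$
upward unit steps. In the remaining case,
$\mu-\mu(-\infty)-\kappa\mathbf 1_{j>j_0}$ is nonnegative and finitely supported
when $j_0$ is large.
\item All entries of $L$ are positive. By~\eqref{eq:minprinciple},
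$\mu\ge\mu(+\infty)$, so $\kappa\le0$. The function
$\mu-\mu(+\infty)-|\kappa|\mathbf 1_{j\le j_0}$ is nonnegative and finitely
supported when $-j_0$ is large.
\end{itemize}

In~\eqref{eq:mu}, an upward step $\mathbf 1_{j>j_0}$ contributes the divisor of
$(L\cdot z-c-j_0)_{L_x}$. A downward step contributes the divisor of its
reciprocal. The nonnegative, finitely supported parts together form the divisor
of a polynomial $p$, and they contribute the divisor of $p(z+e_x)/p(z)$. Rational
functions with the same divisor on $\C^k$ are proportional, which
proves~\eqref{eq:hyper}. Touching factors of $p$ arise only in the last
alternative of the second case.
\end{proof}

Call $S$ \emph{Zariski dense} if every polynomial vanishing on $S$ vanishes on
$\Delta$. This holds whenever $\pi$ has a nonzero absolutely continuous part.

\begin{theorem}[Polynomial Tilts of Dirichlet Laws]\label{thm:dirichlet}
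Let $\pi$ be rational. If $S$ is Zariski dense, or if $k=2$ and $\pi$ is not a
point mass, then
\begin{equation}\label{eq:tilt}
\pi=\varphi\cdot\Dir(\alpha)
\end{equation}
for some $\alpha\in(0,\infty)^k$ and some real polynomial $\varphi$ that is
positive on $\Delta$.
\end{theorem}

\begin{proof}
In the binary case, $S$ contains an interval by Lemma~\ref{lem:retraction}, so it
is Zariski dense. By the same lemma, $P_x(\theta,0)-\theta_xQ(\theta,0)$ vanishes
on $S\cap\Do$. This set is dense in $S$, so the polynomial vanishes on $\Delta$.
The leading form of $m_x$ is therefore $z_x/z_+$. From~\eqref{eq:hyper},
\[
c_x\,\frac{\prod_i(A_i\cdot z)^{A_{ix}}}{\prod_j(B_j\cdot z)^{B_{jx}}}
=\frac{z_x}{z_+}\qquad\text{for all }x .
\]
No $A_i$ is proportional to a $B_j$, so nothing cancels. The $A_i$ are thus
$e_1,\dots,e_k$, once each. There is a single $B_j$, equal to $(1,\dots,1)$, and
$c_x=1$. Hence
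\[
m_x(z)=\frac{z_x+\alpha_x}{z_++\gamma}\,\frac{p(z+e_x)}{p(z)},
\]
where the leading form $p_*$ of $p$ has no zero on $\Delta$.

For $x'\ne x$ we get $\alpha_x=\lim_{\lambda\to\infty}\lambda\,m_x(\lambda e_{x'})$,
which is real and nonnegative. It is not zero, since otherwise
$m_x(\lambda e_{x'})$ would vanish for large $\lambda$.

Let $h_\alpha$ be the function $h$ of the prior $\Dir(\alpha)$. For large $n_+$,
a step $n\mapsto n+e_x$ multiplies $h/(p\,h_\alpha)$ by
$(n_++\alpha_+)/(n_++\gamma)$, whatever $x$ is. The count vectors of a given
length are connected by moves $e_x-e_{x'}$. So this ratio eventually depends only
on $N=n_+$. Consequently, for some constants $\zeta_N\in\C$ and uniformly in $n$,
\[
h(n)=\zeta_N\big(p_*(n/N)+O(1/N)\big)\,h_\alpha(n).
\]
Under any prior, the law of $y_N$ converges weakly to that prior. Take absolute
values and sum over all strings of length $N$. This gives
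$|\zeta_N|\to1/\int|p_*|\,d\Dir(\alpha)$. Along a subsequence
$\zeta_N\to\zeta\ne0$, and weak convergence gives
$\pi=\zeta p_*\cdot\Dir(\alpha)$. So $\zeta p_*$ is real and nonnegative on
$\Delta$, and it has no zero there. Take $\varphi$ to be its real part.
\end{proof}

\subsection{Block Level: Exact Weights}

\begin{lemma}[Polynomial States]\label{lem:poly}
One attention head, followed by $\lceil\log_2d\rceil$ SiLU- or GELU-gated
feed-forward layers and an affine map, computes exactly any finite list of
polynomials in $(q,t)=[n]$ of degree at most $d$, where $d\ge1$.
\end{lemma}

\begin{proof}
Use one register and one-hot embeddings of the $k+1$ types. Set
$\mathsf Q=\mathsf K=0$, and let $\mathsf V$ copy the embedding into unused
coordinates. The head writes $(n,1)/(N+1)=[n]$ there.

A gated unit computes $\sigma(a)\,b$ for affine functions $a,b$ of the state.
Both activations satisfy $\sigma(a)-\sigma(-a)=a$, so two units compute $ab$.
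Write these products into unused residual coordinates. After $i$ layers, all
monomials of degree at most $2^i$ are available.
\end{proof}

\begin{theorem}[One Head Computes the Posterior]\label{thm:weights}
For every prior of the form~\eqref{eq:tilt}, a standard transformer with one
attention head, gated feed-forward layers and the Dirichlet-mixture readout
satisfies~\eqref{eq:exact}.
\end{theorem}

\begin{proof}
P\'olya's theorem~\cite[Theorem~56]{hlp} states that a homogeneous polynomial
positive on $\Delta$ has positive coefficients after multiplication by a large
power of $\theta_+$. So on $\Delta$ we can write
$\varphi=\sum_{w_+=d}c_w\theta^w$, with $d\ge1$ and all $c_w>0$.

The posterior is then the mixture of the laws $\Dir(n+\alpha+w)$ with weights
proportional to $c_w\prod_x(n_x+\alpha_x)_{w_x}$. At $(q,t)=[n]$, this is the
output of the readout on the state
\[
\omega_w=c_w\prod_x\prod_{0\le i<w_x}\big(q_x+(\alpha_x+i)t\big),\qquad
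\eta_w=q+(\alpha+w)t,\qquad \sigma_w=t .
\]
Lemma~\ref{lem:poly} computes these polynomials. The sum $\omega_+$ is positive
when $t>0$, and it equals $\varphi(q)$ when $t=0$. Each $\eta_{w,+}$ is also
positive on $\Sigma$. Compactness gives the lower bounds required
in~\eqref{eq:readout}.
\end{proof}

\begin{theorem}[Attainable Priors]\label{thm:equivalence}
For any prior, the following are equivalent.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Some piecewise analytic transformer has $F=m$ on all sufficiently long
strings.
\item Some analytic transformer satisfies the joint law to every order.
\item Some analytic transformer satisfies the joint law exactly at every length.
\item A standard transformer with one attention head and the ratio readout has
$F=m$ on all strings.
\item The prior is rational.
\end{enumerate}
For priors with Zariski dense support, they are equivalent to~\eqref{eq:tilt}.
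For $k=2$, they hold exactly for point masses and priors of the
form~\eqref{eq:tilt}.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} gives the equivalence of (b) and (c). Each of (c) and (d)
implies (a), and (a) implies (e) by Theorem~\ref{thm:rational}.

Assume (e). For (d), compute $s=(P_x(q,t))_x$ by Lemma~\ref{lem:poly}. Its
coordinate sum is $Q$, which is positive on $\Sigma$. For (c), use the state
$(q,t)$ and the readout $\pi(\cdot\mid q/t)$. Each moment $h(n+v)/h(n)$ is a
product of factors $P_x(q+tw,t)/Q(q+tw,t)$ with $w\in\N^k$. The denominators are
positive on $\Sigma$, so~\eqref{eq:readout} holds.

The last two claims follow from Theorems~\ref{thm:dirichlet}
and~\ref{thm:weights}, and from the fact that a point mass has a constant
predictive rule.
\end{proof}

For example, the equal mixture of $\mathrm{Beta}(1,1)$ and $\mathrm{Beta}(2,2)$
is attainable. The equal mixture of $\mathrm{Beta}(1,1)$ and
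$\mathrm{Beta}(\frac12,\frac12)$ is not attainable at any depth or width. Nor is
a logit-normal prior, or the density proportional to $e^{\theta_1}$. For $k\ge3$
there are also attainable priors on subvarieties. One is the law of
$(\xi^2,2\xi(1-\xi),(1-\xi)^2)$ with $\xi$ uniform, whose predictive rule has
denominator $(2N+2)(2N+3)$.

\begin{proposition}[Sharpness]\label{prop:sharp}
There are standard architectures of bounded width, with one head and $j$ gated
layers, for which $r_0\ge2^j$. Also, Theorem~\ref{thm:main}(i) fails for
piecewise analytic transformers.
\end{proposition}

\begin{proof}
Take $\pi=\Dir(\alpha)$. Output the mixture of the posterior $\Dir(n+\alpha)$
and the different law $\Dir(n+2\alpha)$, with weights proportional to $1$ and
$\omega$. Repeated squaring computes $\omega=t^{2^j}$ in $j$ gated layers. Then
$0<\varepsilon_N\le N^{-2^j}$. So the joint law holds to order $2^j-1$,
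and~\eqref{eq:exact} fails. With $\omega=\max(t-\frac12,0)$ instead, the update
is exact for $N\ge1$ and wrong for $N=0$.
\end{proof}

\begin{table}[t]
\centering\small
\caption{Results by Level}\label{tab:results}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Level}&\textbf{Statement}&\textbf{Reference}\\
\midrule
Multilayer&States are analytic at infinity&Lemma~\ref{lem:states}\\
Kernel&First-order agreement identifies the prior&Proposition~\ref{prop:identify}\\
Semantic&A finite-order joint law forces the posterior&Theorem~\ref{thm:main}\\
Prior&Exact prediction is rational&Theorem~\ref{thm:rational}\\
Conjugacy&Rational priors with a density are tilted Dirichlet laws&Theorem~\ref{thm:dirichlet}\\
Block&One head attains them&Theorem~\ref{thm:weights}\\
\bottomrule
\end{tabular}
\end{table}

\section{Scope, Assumptions, and Limitations}

\subsection{What the Framework Proves}

In~\cite{yang}, the spaces are general, the network defines the likelihood, and
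the update is an abstract kernel. Here the vocabulary is finite and the network
computes the update. In this setting we replace the exact joint law by the
asymptotic condition~\eqref{eq:order}, and we decide for which priors either
condition can be met. The results do not extend to arbitrary kernels.

\subsection{Explicit Assumptions}

\begin{enumerate}[leftmargin=*,label=\textbf{A\arabic*}.]
\item \textbf{Data.} Tokens are conditionally i.i.d., with strictly positive
probabilities on a finite vocabulary. The parameter is the token distribution.
The prior may be discrete, singular or continuous.
\item \textbf{Network.} One network, with fixed real weights and exact
arithmetic, serves all lengths. It has registers, and no positional encoding or
mask.
\item \textbf{Components.} Rigidity uses analytic components. The
characterization of attainable priors allows piecewise analytic ones.
\item \textbf{Readout.} Moments have the form~\eqref{eq:readout}. Some
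restriction is necessary: one head recovers the counts, so an unrestricted
readout could compute any posterior by itself.
\end{enumerate}

\subsection{Scope Boundaries}

The exponent $r_0$ comes from a finiteness argument, and we give no explicit
upper bound for it. The constant in Corollary~\ref{cor:power} depends on the
weights and the prior. Thus the results do not limit approximation at a fixed
length by networks of growing size. They say nothing about training.

When $k\ge3$ and the support is not Zariski dense, we have the exact criterion of
rationality and the necessary form~\eqref{eq:hyper}, but no explicit list of
priors. In that case the readout in Theorem~\ref{thm:equivalence}(c) depends on
the prior, while the one in (d) does not.

The choice of readout matters for the constructions. A softmax head applied to
bounded states keeps its predictions away from zero, so it cannot be exact for a
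prior of the form~\eqref{eq:tilt}.

\section{Discussion}

\subsection{Summary of Results}

The results in Table~\ref{tab:results} rest on one property of softmax attention:
it is analytic in the frequencies and the inverse length, up to and including
infinite length. This turns asymptotic identities into exact ones. Combined with
the backward recursion~\eqref{eq:backward}, it also forces an exact predictive
rule to be rational.

\subsection{Relationship to Existing Work}

The closest result is that of Yang~\cite{yang}, which assumes the joint law
exactly. Chedid~\cite{chedid} identifies attention weights with posterior
probabilities when the scores are a log prior plus a log likelihood.
Coppola~\cite{coppola} relates exact posteriors in sigmoid transformers to
belief-propagation weights. Kang, Lee and Cheng~\cite{kang} construct transformers
that approximate Gaussian-process predictive distributions. Feder and
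Urbanke~\cite{feder} measure how closely trained networks follow the Bayes
predictor on finite alphabets. We know of no earlier theorem that derives exact
inference by a transformer from an asymptotic joint law, or that gives the
classification~\eqref{eq:tilt}.

Viewing an unmasked transformer as a function of the empirical measure is
established practice~\cite{furuya,cannella}. D'Angelo et al.~\cite{dangelo} use a
start token to produce add-constant smoothing, and our register plays the same
role. Mixtures of conjugate priors are classical~\cite{dalal}.

In statistics, Johnson's postulate~\cite{zabell} characterizes Dirichlet priors
by the form of their predictions. Diaconis and Ylvisaker~\cite{diaconis}
characterize conjugate priors by linear posterior means.
Theorems~\ref{thm:rational} and~\ref{thm:dirichlet} are of the same kind, with
analyticity at infinity in place of linearity. The leading forms
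in~\eqref{eq:hyper} are the Horn parametrizations known from models with a
rational maximum likelihood estimator~\cite{huh,duarte}.

Several tools are borrowed. Comparing the two joint laws on test functions follows
Geweke~\cite{geweke}. Lemma~\ref{lem:transfer} uses the classical expansion of
Bernstein operators~\cite{lorentz}, and~\eqref{eq:stein} is an identity of the
kind used in Stein's method. The bound on vanishing orders through a finitely
generated differential algebra comes from the theory of Noetherian
functions~\cite{gabrielov}. Proposition~\ref{prop:hyper} refines the Ore--Sato
form~\cite{abramov} for predictive rules.

\subsection{Open Problems}

\begin{itemize}[leftmargin=*]
\item \textbf{The optimal exponent.} Proposition~\ref{prop:sharp} shows that
$r_0$ can grow exponentially with depth. Its true growth is unknown.
\item \textbf{Causal attention.} Masked layers can form harmonic sums, which are
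not analytic at infinity. We do not know whether they make further priors
attainable.
\item \textbf{Other data.} Our arguments do not cover Markov sources or
continuous observations.
\end{itemize}

\section{Conclusion}

For permutation-invariant transformers with smooth standard components and a
finite vocabulary, the Bayes joint law to one finite asymptotic order already
forces the exact posterior on every input. Among priors with a density, exactness
is attainable precisely for positive polynomial tilts of Dirichlet laws, and one
attention head suffices. For every other density, each such transformer violates
the joint law by at least a constant times an inverse power of the length, at all
large lengths.

\end{document}
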